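# Optimal Dimension-Free Prediction under Pure Differential Privacy via Randomly Sparsified and Clipped Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under approximate differential privacy, generalized linear models with a convex Lipschitz loss can be learned with excess risk $\tilde O((n\varepsilon)^{-1/2})$ in any dimension. Under pure differential privacy, the standard route through dimension reduction gives only $(n\varepsilon)^{-1/3}$. We determine the optimal dimension-free rate. We first prove that $(n\varepsilon)^{-1/3}$ is optimal among pure private learners that output a linear predictor, even one of unbounded norm. We then pass this barrier with a nonlinear predictor. Our learner randomly sparsifies the model at many rates at once, and clips each update to a bound tied to its rate. It attains $\tilde O((n\varepsilon)^{-1/2})$ for Lipschitz losses and $\tilde O(n^{-1/2}+(n\varepsilon)^{-2/3})$ for smooth losses, for both $\ell_2$- and $\ell_1$-bounded models. These rates are optimal up to logarithms and equal those of approximate privacy. The method extends to every class of bounded functions, with a matching lower bound on the privacy term for the absolute loss on finite domains. The learner is not computationally efficient.

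## 1 Introduction

Many private models are linear predictors on top of a large fixed representation. The representation may have far more coordinates than there are examples, so useful guarantees must avoid a polynomial dependence on the dimension. We study such guarantees under differential privacy (DP).

**Definition 1** (Dwork et al., 2006). A randomized learner $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all datasets $S,S'$ that differ in one example and all events $E$,
$$\Pr[\mathcal M(S)\in E]\le e^{\varepsilon}\Pr[\mathcal M(S')\in E]+\delta .$$
The case $\delta=0$ is called *pure* DP, or $\varepsilon$-DP.

The learner receives $n$ independent examples $(x,y)$ from an unknown distribution, with $x\in\mathbb R^d$ and $\|x\|_2\le1$. The loss $\ell(t,y)$ is convex and 1-Lipschitz in the prediction $t$. The risk of a predictor $h$ is $\mathcal L(h):=\mathbb E\,\ell(h(x),y)$, and the excess risk of the learner is
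$$\mathbb E\,\mathcal L(\mathcal M(S))-\min_{\|w\|_2\le1}\mathcal L(\langle w,\cdot\rangle).\tag{1}$$

For $\delta>0$, the optimal dimension-free value of (1) is $(n\varepsilon)^{-1/2}$ up to logarithms (Jain & Thakurta, 2014; Song et al., 2021; Arora et al., 2022). The reason is that Gaussian noise on $w$ perturbs each prediction by an amount that does not depend on $d$.

The usual pure DP noise lacks this property. One can project to $k$ dimensions first, which loses $k^{-1/2}$ in accuracy and pays $k/(n\varepsilon)$ for privacy. The best $k$ gives $(n\varepsilon)^{-1/3}$. To our knowledge, it has remained open which of the two exponents is correct under pure DP.

### 1.1 Our contribution

We show that the exponent is $1/3$ for linear outputs and $1/2$ for unrestricted outputs.

| Privacy and output | Lipschitz loss | Smooth loss |
|---|---|---|
| $(\varepsilon,\delta)$-DP (Arora et al., 2022) | $(n\varepsilon)^{-1/2}$ | $n^{-1/2}+(n\varepsilon)^{-2/3}$ |
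| $\varepsilon$-DP, linear output (Theorems 1, 2) | $(n\varepsilon)^{-1/3}$ | $(n\varepsilon)^{-1/2}$ |
| $\varepsilon$-DP, any output (Theorems 4, 5) | $(n\varepsilon)^{-1/2}$ | $n^{-1/2}+(n\varepsilon)^{-2/3}$ |

*Table 1: Optimal excess risk in high dimension for $\varepsilon\le1$, up to logarithms. The smooth entry of the first row is for nonnegative losses.*

Our starting point is the random sparsification (RS) of Zhu & Blaschko (2023). They discard a random set of gradient coordinates *before* clipping and adding noise. Noise is then needed only for the surviving coordinates, and each survivor can move further under the same clipping bound. The price is lost information, so the sparsification rate controls a trade-off.

Theorem 2 shows that tuning a single rate cannot solve our problem. We instead use the fact that a sparser model can afford a larger step. A private choice among models with $k$ surviving coordinates costs about $Ck/(n\varepsilon)$ if the choice changes each *prediction* by at most $C$. We use a geometric sequence of values of $k$ and take $C\approx k^{-1/2}$, so large corrections come from very sparse models and dense models make only small corrections. The privacy cost falls from $k/(n\varepsilon)$ to about $\sqrt k/(n\varepsilon)$.

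The main step is to show that these restricted updates still make progress on a nonsmooth loss. Lemma 3 does so by splitting the path to the target into pieces that, at each input, all point in the same direction. As the lemma does not use linearity, it also yields a bound for arbitrary function classes (Theorem 6).

**Paper organization:** Section 2 reviews earlier work. Section 3 analyzes RS at one rate and then at all rates. Section 4 gives the algorithm and its parameters, and Section 5 presents further consequences. The proofs are in the Appendix.

## 2 Related works

Jain & Thakurta (2014) obtain dimension-free risk bounds with Gaussian noise, and Song et al. (2021) and Arora et al. (2022) sharpen them. For $\ell_1$-bounded models, the known privacy exponent is $2/3$ for smooth losses (Talwar et al., 2015; Asi et al., 2021) and $1/2$ for nonsmooth generalized linear losses (Bassily et al., 2021). All these rates use $\delta>0$. For smooth losses under pure DP, Asi et al. (2021) obtain the exponent $1/2$.

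Another line of work combines random features or projections with a finite-dimensional pure DP learner (Chaudhuri et al., 2011; Nguyen et al., 2020). The closest to ours is Bassily et al. (2022). They give an inefficient pure DP learner with a margin guarantee, while their $(n\varepsilon)^{-1/2}$ guarantee in terms of the hinge loss requires $\delta>0$.

For binary classes, Beimel et al. (2014) show that outputs outside the class can reduce the cost of pure DP. Beimel et al. (2019) characterize that cost by the representation dimension; see also Feldman & Xiao (2015). Section 5 uses a scale-sensitive version of this dimension and adapts their lower-bound argument. Jung et al. (2020) and Golowich (2021) study when real-valued classes are learnable under approximate DP.

Decomposing a function across scales is Dudley's (1967) chaining. It has been made algorithmic for online regression (Gaillard & Gerchinovitz, 2015) and for private query release (Błasiok et al., 2019). Our outer loop is a form of boosting (Friedman, 2001). The sparsifiers we use are also known: Maurey's sampling (Pisier, 1981) and one-bit Gaussian measurements (Plan & Vershynin, 2013). What we add is a monotone decomposition that lets each scale be selected separately, with its own clipping bound, in polylogarithmically many rounds.

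## 3 Applying random sparsification to pure private prediction

**Notation & Terminology.** We assume $1/n\le\varepsilon\le1$. Losses are convex and 1-Lipschitz in $t\in\mathbb R$, with $\mathbb E|\ell(0,y)|<\infty$. A loss is *smooth* if its derivative in $t$ is also 1-Lipschitz. All functions are measurable, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants. We write $\operatorname{clip}_C(u)$ for the point of $[-C,C]$ nearest to $u$.

Our lower bounds use the absolute loss $|t-y|$ and the Huber loss. The latter equals $(t-y)^2/4$ for $|t-y|\le2$ and $|t-y|-1$ otherwise, and it is smooth.

We treat two geometries, each with a finite alphabet $\mathcal B$ and atoms $\phi_i(\beta,x)$ for $\beta\in\mathcal B$. Put $\Lambda:=\ln|\mathcal B|$.

| Geometry | Comparators | Inputs | $\mathcal B$ | $\phi_i(\beta,x)$ |
|---|---|---|---|---|
| $\ell_2$ | $\lVert w\rVert_2\le1$ | $\lVert x\rVert_2\le1$ | $\{\pm1\}$ | $\sqrt{\pi/2}\,\beta\langle\gamma_i,x\rangle$ |
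| $\ell_1$ | $\lVert w\rVert_1\le1$ | $\lVert x\rVert_\infty\le1$ | $\{\pm e_1,\dots,\pm e_d\}$ | $\langle\beta,x\rangle$ |

*Table 2: The two geometries. The vectors $\gamma_i\sim\mathcal N(0,I_d)$ are independent and public.*

A code $b\in\mathcal B^K$ describes an average of $K$ atoms. RS keeps $k$ of them and rescales:
$$g_{b,k}(x):=\frac1k\sum_{i=1}^k\phi_i(b_i,x).\tag{2}$$
The atoms in the next lemma are i.i.d., so keeping the first $k$ is equivalent to applying a uniformly random mask with sparsification rate $1-k/K$.

**Lemma 1.** *For every comparator $w$ and every $K$ there is a random code $b^*\in\mathcal B^K$, independent of the data, with the following property. For every input $x$ and every $k\le K$, the error $e=g_{b^*,k}(x)-\langle w,x\rangle$ satisfies*
$$\mathbb E e=0,\qquad \mathbb E e^2\le 2/k,\qquad \Pr[|e|>s]\le2e^{-ks^2/(4\pi)}\quad\text{for all }s>0.$$

All privacy noise comes from the exponential mechanism.

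**Lemma 2** (after McSherry & Talwar, 2007). *Consider $N$ candidates $c$ with scores $q_c(x,y)\in[-C,C]$. Given $m$ examples, let $\hat q_c$ be the average score, and select $\hat c$ with probability proportional to $\exp(-\varepsilon m\hat q_c/(4C))$. This selection is $\varepsilon$-DP, and*
$$\mathbb E\,\hat q_{\hat c}\le\min_c\hat q_c+\frac{4C\ln N}{m\varepsilon}.\tag{3}$$
*If the examples are i.i.d. and $Q_c:=\mathbb E\,q_c(x,y)$, then*
$$\mathbb E\,Q_{\hat c}\le\min_cQ_c+C\sqrt{\frac{2\ln N}{m}}+\frac{4C\ln N}{m\varepsilon}.\tag{4}$$

### 3.1 Applying random sparsification at a single rate

The direct approach keeps $k$ coordinates, clips the resulting feature vector and selects a code. This is essentially the known projection method, and we include it for comparison.

**Theorem 1.** *In the $\ell_2$ geometry there is an $\varepsilon$-DP learner that outputs a linear predictor and has excess risk $O((n\varepsilon)^{-1/3})$. For smooth losses the excess risk is $O((n\varepsilon)^{-1/2})$.*

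No learner with linear outputs can do better.

**Theorem 2.** *Consider the $\ell_2$ geometry with $d\ge4096(n\varepsilon)^{2/3}$. Let an $\varepsilon$-DP learner output $\langle\hat w,\cdot\rangle$, where $\hat w\in\mathbb R^d$ may have any norm. Its worst-case excess risk is $\Omega((n\varepsilon)^{-1/3})$ for the absolute loss and $\Omega((n\varepsilon)^{-1/2})$ for the Huber loss.*

> **Remark 1.** The hard distribution asks for a large prediction on a rare input and for accurate predictions elsewhere. The rare input supplies few examples, so only a coarse description of it can be released. A linear predictor spreads the error of that description over all other inputs.

### 3.2 Applying random sparsification with clipped updates

We now let a coarse model act only where it clearly disagrees with the current prediction. Fix $J\ge1$ and put $s_j:=2^{-j}$.

**Definition 2.** Let $\mathcal F$ be a class of functions with values in $[-1,1]$. A *ladder* for $\mathcal F$ consists of data-independent random sets $\mathcal G_1,\dots,\mathcal G_J$, where $\mathcal G_j$ contains at most $e^{D_j}$ tuples of functions $(g_1,\dots,g_j)$. For each $f\in\mathcal F$ there must be a random *witness* $(g_1^*,\dots,g_J^*)$, independent of the data, such that $(g^*_1,\dots,g^*_j)\in\mathcal G_j$ for every $j$ and
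$$\Pr\big[\exists j:\ |g_j^*(x)-f(x)|>s_j\big]\le4^{-J}\qquad\text{for every }x.\tag{5}$$

For linear models we set $k_j:=32J4^j$ and
$$\mathcal G_j:=\{(g_{b,k_1},\dots,g_{b,k_j}):b\in\mathcal B^{k_j}\},\qquad D_j=k_j\Lambda.\tag{6}$$
By Lemma 1, the probability in (5) is at most $2Je^{-8J/\pi}\le2^J8^{-J}$, so this is a ladder.

Define the tolerances $a_j:=2s_j$ for $j<J$ and $a_J:=0$, and the clipping bounds $C_j:=8s_j$. Let $h$ be a predictor with values in $[-2,2]$, and let $c=(g_1,\dots,g_j)\in\mathcal G_j$. At each input, compute
$$p_0:=h,\qquad p_i:=g_i+\operatorname{clip}_{a_i}(p_{i-1}-g_i)\quad(i=1,\dots,j).\tag{7}$$
Thus $p_i$ is the point nearest to $p_{i-1}$ that is within $a_i$ of $g_i$. The updated predictor keeps only the last move and clips it:
$$U_j(h,c):=\operatorname{clip}_2\big(h+\operatorname{clip}_{C_j}(p_j-p_{j-1})\big).\tag{8}$$
For every candidate and every input, $|U_j(h,c)-h|\le C_j$.

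**Lemma 3.** *Let $f$ take values in $[-1,1]$ and $h$ in $[-2,2]$. For any functions $g_1,\dots,g_J$, put $c_j=(g_1,\dots,g_j)$. Let $\eta$ be the probability, over an input $x$ from the data distribution, that $|g_j(x)-f(x)|>s_j$ for some $j$. Then*
$$\sum_{j=1}^J\big[\mathcal L(U_j(h,c_j))-\mathcal L(h)\big]\le\mathcal L(\operatorname{clip}_2g_J)-\mathcal L(h)+12\eta.$$

> **Remark 2.** Each update in Lemma 3 is applied to the same predictor $h$, without the others. Their gains still add up to at least the gain of moving all the way to $g_J$, apart from the $\eta$ term. The levels can therefore be selected independently, and they need not agree on a common model.

### 3.3 Applying random sparsification at all rates

Let $T:=2J^2$, and take $T$ disjoint batches of size $m:=\lfloor n/T\rfloor$. Start from $h_0=0$. In round $t$, for each level $j$, select $\hat c_j\in\mathcal G_j$ by Lemma 2. The selection uses batch $t$, privacy parameter $\varepsilon/J$, bound $C_j$ and scores
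$$q_c(x,y):=\ell\big(U_j(h_{t-1},c)(x),y\big)-\ell\big(h_{t-1}(x),y\big).\tag{9}$$
Then average the selected predictors:
$$h_t:=\frac1J\sum_{j=1}^JU_j(h_{t-1},\hat c_j).\tag{10}$$

**Theorem 3.** *Given a ladder for $\mathcal F$ and $n\ge2J^2$, this learner is $\varepsilon$-DP. For every $f\in\mathcal F$ with witness $(g^*_1,\dots,g^*_J)$,*
$$\mathbb E\,\mathcal L(h_T)\le\mathbb E\,\mathcal L(\operatorname{clip}_2g_J^*)+14\cdot4^{-J}+\sum_{j=1}^Js_j\left(23J\sqrt{\frac{D_j}{n}}+\frac{128J^3D_j}{n\varepsilon}\right).\tag{11}$$

Applying this to the ladder (6) gives our main result.

**Theorem 4.** *In either geometry and every dimension, there is an $\varepsilon$-DP learner with excess risk*
$$O\left(\ln^3(en)\sqrt{\frac{\Lambda}{n\varepsilon}}\right).$$
*For smooth losses, there is an $\varepsilon$-DP learner with excess risk*
$$O\left(\ln^3(en)\left[\sqrt{\frac\Lambda n}+\Big(\frac{\Lambda}{n\varepsilon}\Big)^{2/3}\right]\right).$$
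*Here $\Lambda=\ln2$ in the $\ell_2$ geometry and $\Lambda=\ln(2d)$ in the $\ell_1$ geometry.*

A standard argument shows that no choice of output improves these exponents.

**Theorem 5.** *In either geometry with $d\ge8n$, every $\varepsilon$-DP learner has worst-case excess risk $\Omega((n\varepsilon)^{-1/2})$ for the absolute loss and $\Omega(n^{-1/2}+(n\varepsilon)^{-2/3})$ for the Huber loss.*

> **Remark 3.** Selecting the densest model directly costs $D_J/(n\varepsilon)$. In (11), the cost of level $j$ is multiplied by $s_j$. For linear models $D_j\approx s_j^{-2}$, so the trade-off changes from $s+s^{-2}/(n\varepsilon)$ to $s+s^{-1}/(n\varepsilon)$. Sparsification keeps $D_j$ small for the large updates, and clipping keeps the sensitivity small for the dense ones.

## 4 Implementation of random sparsification at all rates

Algorithm 1 collects the steps for linear models.

**Algorithm 1: Pure private prediction with random sparsification**

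*Input:* $n$ examples; loss $\ell$; privacy parameter $\varepsilon$; number of levels $J$.

1. Set $T=2J^2$, $k_j=32J4^j$ and $C_j=8\cdot2^{-j}$. Draw the public atoms.
2. Form $T$ disjoint batches of size $m=\lfloor n/T\rfloor$, and set $h_0=0$.
3. For $t=1,\dots,T$:
   - For $j=1,\dots,J$:
     - *Sparsify:* take the candidates (6), which keep $k_j$ coordinates.
     - *Clip:* form $U_j(h_{t-1},c)$ by (8), and let $\hat q_c$ be the average of (9) over batch $t$.
     - *Randomize:* draw $\hat c_j$ with probability proportional to $\exp(-\varepsilon m\hat q_c/(4JC_j))$.
   - Form $h_t$ by (10).
4. Return $h_T$.

### 4.1 Number of levels

Put $\xi:=\Lambda\ln^4(en)/(n\varepsilon)$. Let $s=\xi^{1/2}$ for Lipschitz losses and $s=\xi^{1/3}$ for smooth losses. If $s>1/2$, return the zero predictor. Otherwise take $J=\lfloor\log_2(1/s)\rfloor$. None of these choices depends on the data.

### 4.2 Cost

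The selected codes occupy $O(J^34^J\Lambda)=O(n\varepsilon)$ bits in total. Given these codes and the public atoms, a prediction takes polynomial time. Training enumerates the candidates and takes $e^{O(n\varepsilon)}\operatorname{poly}(n,d)$ operations.

## 5 Further advantages of sparsified and clipped updates

**Hinge-loss guarantees under pure DP.** For $y\in\{\pm1\}$ and $\rho>0$, apply Theorem 4 in the $\ell_2$ geometry to the loss $\max(\rho-yt,0)$. The expected classification error of the output is at most
$$\min_{\|w\|_2\le1}\mathbb E\max\big(1-y\langle w,x\rangle/\rho,\,0\big)+\tilde O\big(1/(\rho\sqrt{n\varepsilon})\big).$$
This is the rate that Bassily et al. (2022) obtain, in polynomial time, with $\delta>0$.

**The cost of pure DP for an arbitrary class.** Let $\mathcal F$ be any nonempty class of functions from $\mathcal X$ to $[-1,1]$.

**Definition 3.** $\operatorname{Rep}(s)$ is the least value of $\ln N$ for which there is a random list of $N$ functions with the following property. For every $f\in\mathcal F$, one can choose a member $g$ of the list, possibly at random, so that $\Pr[|g(x)-f(x)|>s]\le1/4$ for every $x$. The probability is over the list and the choice. If no such list exists, $\operatorname{Rep}(s)=\infty$.

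Define a privacy term and a sampling term by
$$\Psi:=\sup_{0<s\le1}s\min\Big\{1,\frac{\operatorname{Rep}(s)}{n\varepsilon}\Big\},\qquad \Phi:=\sup_{0<s\le1}s\min\Big\{1,\sqrt{\frac{\operatorname{Rep}(s)}{n}}\Big\}.$$

**Theorem 6.** *(a) For every convex 1-Lipschitz loss, there is an $\varepsilon$-DP learner whose excess risk relative to $\mathcal F$ is $O(\ln^5(en)\,(\Psi+\Phi+1/n))$.*

*(b) If $\mathcal X$ is finite, then for the absolute loss with labels in $[-1,1]$, every $\varepsilon$-DP learner has worst-case excess risk at least $\frac1{40}\big(\Psi-\frac2{n\varepsilon}\big)$.*

Since $\sqrt{R/n}\le\varepsilon+R/(n\varepsilon)$ for all $R\ge0$, we have $\Phi\le\varepsilon+\Psi$. So in the setting of (b), whenever $\Psi\ge\max\{\varepsilon,4/(n\varepsilon)\}$, the minimax excess risk is $\Psi$ up to logarithms.

$\operatorname{Rep}(s)$ is at most the logarithm of the sup-norm covering number at radius $s$. If that logarithm is of order $s^{-p}$ with $p\ge1$, the privacy term is at most of order $(n\varepsilon)^{-1/p}$. The usual bound for the exponential mechanism on a single cover has privacy term $(n\varepsilon)^{-1/(p+1)}$.

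## 6 Discussion and conclusion

For dimension-free prediction with convex Lipschitz losses, pure DP attains the same rates as approximate DP up to logarithms. The polynomial gap left by projection methods is real for linear outputs. It disappears when several sparsification rates are combined, each with its own clipping bound.

**Scope and Limitations:** Our results concern sample complexity, and we report no experiments. Whether the rates of Theorem 4 can be attained in polynomial time remains open. The bounds hold in expectation, and the logarithmic factors are not optimized. The output is a predictor and does not provide an estimate of $w$. For general classes, Theorem 6 matches the privacy term, but we do not claim that the sampling term $\Phi$ is always necessary.

## References

- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. *NeurIPS*, 2022.
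- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- R. Bassily, C. Guzmán, M. Menart. Differentially private stochastic optimization: New results in convex and non-convex settings. *NeurIPS*, 2021.
- R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. *NeurIPS*, 2022.
- A. Beimel, H. Brenner, S. Kasiviswanathan, K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 2014.
- A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.
- J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
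- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- J. Friedman. Greedy function approximation: A gradient boosting machine. *Ann. Statist.*, 2001.
- P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
- N. Golowich. Differentially private nonparametric regression under a growth condition. *COLT*, 2021.
- P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. *ICML*, 2014.
- Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. *NeurIPS*, 2020.
- V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.
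- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- H. L. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. *ALT*, 2020.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inf. Theory*, 2013.
- S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- K. Talwar, A. Thakurta, L. Zhang. Nearly optimal private LASSO. *NeurIPS*, 2015.
- J. Zhu, M. B. Blaschko. Improving differentially private SGD via randomly sparsified gradients. *TMLR*, 2023.

# Appendix

Appendix A proves the basic lemmas. Appendix B treats a single sparsification rate, Appendix C treats all rates, and Appendix D treats general classes.

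## A Proof of the basic lemmas

### A.1 Proof of Lemma 1

In the $\ell_1$ geometry, $w$ lies in the convex hull of $\mathcal B$. Draw the $b_i^*$ independently with mean $w$.

In the $\ell_2$ geometry, draw independent standard Gaussians $\zeta_i$ and put
$$Z_i=\langle\gamma_i,w\rangle+\sqrt{1-\|w\|_2^2}\,\zeta_i,\qquad b_i^*=\operatorname{sign}Z_i.$$
The pair $(Z_i,\langle\gamma_i,x\rangle)$ is jointly Gaussian with covariance $\langle w,x\rangle$, and $Z_i$ has variance one. Hence
$$\mathbb E[b_i^*\langle\gamma_i,x\rangle]=\langle w,x\rangle\,\mathbb E|Z_i|=\sqrt{2/\pi}\,\langle w,x\rangle.$$

In both cases, the variables $X_i=\phi_i(b_i^*,x)$ are i.i.d. with mean $\langle w,x\rangle$ and second moment at most $\pi/2<2$. This proves the first two claims.

Let $\sigma$ be an independent uniform sign. Then $\sigma X_i$ is either a centered Gaussian with variance at most $\pi/2$, or symmetric and bounded by one. By symmetrization,
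$$\mathbb E e^{\lambda(X_i-\mathbb EX_i)}\le\mathbb E e^{2\lambda\sigma X_i}\le e^{\pi\lambda^2}.$$
The Chernoff bound with $\lambda=\pm s/(2\pi)$ gives the third claim. ∎

### A.2 Proof of Lemma 2

Replacing an example changes $m\hat q_c$ by at most $2C$. Each weight, and hence the normalizer, changes by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

Put $\lambda=\varepsilon m/(4C)$. The entropy of the selection is at most $\ln N$, so
$$\ln N\ge\lambda\,\mathbb E\hat q_{\hat c}+\ln\sum_ce^{-\lambda\hat q_c}\ge\lambda\big(\mathbb E\hat q_{\hat c}-\min_c\hat q_c\big).$$
This is (3).

By Hoeffding's lemma, each $Q_c-\hat q_c$ is sub-Gaussian with variance proxy $C^2/m$. Therefore $\mathbb E\max_c(Q_c-\hat q_c)\le C\sqrt{2\ln N/m}$. Together with (3) and $\mathbb E\min_c\hat q_c\le\min_cQ_c$, this gives (4). ∎

### A.3 Changing the distribution

The lower bounds use the following form of a lemma of Karwa & Vadhan (2018).

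**Lemma 4.** *Let $\mathcal M$ be $\varepsilon$-DP with $\varepsilon\le1$, and let $P,P'$ have total variation distance at most $\tau$. For every event $E$,*
$$\Pr_{S\sim P^n}[\mathcal M(S)\in E]\le e^{2n\varepsilon\tau}\Pr_{S\sim P'^n}[\mathcal M(S)\in E].$$

*Proof.* Change the law of one example at a time. Let $u(z)$ be the probability of $E$ given that this example equals $z$. Privacy gives $\sup u\le e^\varepsilon\inf u$. Hence
$$\mathbb E_Pu-\mathbb E_{P'}u\le\tau(\sup u-\inf u)\le\tau(e^\varepsilon-1)\,\mathbb E_{P'}u\le2\varepsilon\tau\,\mathbb E_{P'}u.$$
Each of the $n$ changes thus costs a factor of at most $e^{2\varepsilon\tau}$. ∎

## B Proof of applying random sparsification at a single rate

### B.1 Proof of Theorem 1

Put $z(x)=k^{-1/2}(\langle\gamma_i,x\rangle)_{i\le k}$ and $v_b=\sqrt{\pi/(2k)}\,b$. Then $g_{b,k}=\langle v_b,z\rangle$ and $\|v_b\|_2=\sqrt{\pi/2}$. Let $\bar z$ be the projection of $z$ onto the Euclidean ball of radius 2, and put $\tilde g_b=\langle v_b,\bar z\rangle$. We have $\|v_b\|_2\|\bar z\|_2\le3$.

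Select $\hat b\in\{\pm1\}^k$ by Lemma 2, using all $n$ examples, $C=3$ and the scores $\ell(\tilde g_b(x),y)-\ell(0,y)$. Output the linear predictor $g_{\hat b,k}$. This learner is $\varepsilon$-DP.

For fixed $x$, $\|z(x)\|_2$ is stochastically dominated by $R=\sqrt{\chi_k^2/k}$. Since $(R-2)_+\le(R^2-1)^2/9$, we have $\mathbb E(R-2)_+\le2/(9k)$. It follows that
$$\mathbb E\max_b|\mathcal L(g_{b,k})-\mathcal L(\tilde g_b)|\le1/k.$$

By symmetrization, contraction and the Rademacher bound for linear classes, $\mathbb E\max_b(Q_b-\hat q_b)\le6/\sqrt n$. Combining these bounds with (3), for the code $b^*$ of any comparator $w$,
$$\mathbb E\mathcal L(g_{\hat b,k})\le\mathbb E\mathcal L(g_{b^*,k})+\frac2k+\frac6{\sqrt n}+\frac{9k}{n\varepsilon}.$$

By Lemma 1, $\mathbb E\mathcal L(g_{b^*,k})-\mathcal L(\langle w,\cdot\rangle)\le\sqrt{2/k}$. For smooth losses this difference is at most $1/k$, because the first-order term has mean zero. Take $k=\lceil(n\varepsilon)^{2/3}\rceil$ in general and $k=\lceil(n\varepsilon)^{1/2}\rceil$ for smooth losses. ∎

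### B.2 Proof of Theorem 2

Let $V=\{\pm d^{-1/2}\}^d$. Under $P_0$, the input $x$ is uniform on $V$ and $y=0$. For $v\in V$ and $\tau\le1/2$, let $P_v$ draw the example $(v,1)$ with probability $\tau$ and draw from $P_0$ otherwise. Write $\mathcal L_v(w)$ for the risk of $\langle w,\cdot\rangle$ under $P_v$.

For fixed $w\neq0$ and uniform $x,v\in V$, the inequalities of Khinchin (Szarek, 1976) and Hoeffding give
$$\mathbb E_x|\langle w,x\rangle|\ge\frac{\|w\|_2}{\sqrt{2d}},\qquad \Pr_v\Big[\langle w,v\rangle\ge\frac12\Big]\le\exp\Big(-\frac{d}{8\|w\|_2^2}\Big).\tag{12}$$

*Case 1: the absolute loss.* Take $\tau=(n\varepsilon)^{-1/3}/8$. Call $w$ *good for $v$* if $\mathcal L_v(w)\le\tau/2$. This forces $\langle w,v\rangle\ge1/2$ and $\mathbb E_x|\langle w,x\rangle|\le\tau$, so $\|w\|_2^2/d\le2\tau^2$. By (12), any fixed $w$ is good for at most a fraction $\exp(-1/(16\tau^2))$ of $V$.

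Under $P_0$, the output is independent of $v$. By Lemma 4, the probability of a good output under $P_v$, averaged over $v$, is therefore at most
$$\exp\Big(2n\varepsilon\tau-\frac1{16\tau^2}\Big)=\exp\Big(-\frac{15}4(n\varepsilon)^{2/3}\Big)\le\frac12.$$
So $\mathbb E\mathcal L_v(\hat w)\ge\tau/4$ for some $v$. The comparator $v$ has $\mathcal L_v(v)\le d^{-1/2}\le\tau/8$, and the excess risk is at least $\tau/8$.

*Case 2: the Huber loss.* Take $\tau=(n\varepsilon)^{-1/2}/16$, and call $w$ good for $v$ if $\mathcal L_v(w)\le\tau/16$. Again this forces $\langle w,v\rangle\ge1/2$. It also forces the risk under $P_0$ to be at most $\tau/8$. Jensen's inequality then gives $(\mathbb E_x|\langle w,x\rangle|)^2\le\tau/2$, so $\|w\|_2^2/d\le\tau$.

As in Case 1, the average probability of a good output is at most
$$\exp\Big(2n\varepsilon\tau-\frac1{8\tau}\Big)=\exp\Big(-\frac{15}8\sqrt{n\varepsilon}\Big)\le\frac12.$$
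So $\mathbb E\mathcal L_v(\hat w)\ge\tau/32$ for some $v$, whereas $\mathcal L_v(v)\le1/(4d)\le\tau/64$. ∎

## C Proof of applying random sparsification at all rates

### C.1 Proof of Lemma 3

Fix $(x,y)$ and omit both from the notation. Write $U_j=U_j(h,c_j)$.

*Case 1: $|g_j-f|\le s_j$ for all $j$.* Then $|g_J|\le3/2$. Each interval $I_j=[g_j-a_j,g_j+a_j]$ contains $g_J$: for $j<J$ we have $|g_j-g_J|\le s_j+s_J\le a_j$, and $I_J=\{g_J\}$.

By (7), $p_j$ is the projection of $p_{j-1}$ onto $I_j$, so it lies between $p_{j-1}$ and $g_J$. The sequence therefore moves monotonically from $p_0=h$ to $p_J=g_J$. We can write
$$p_j-p_{j-1}=\theta_j(g_J-h),\qquad\theta_j\ge0,\qquad\sum_{j=1}^J\theta_j=1.$$

We check that neither clipping in (8) is active. For $j\ge2$, both $p_{j-1}$ and $g_J$ lie in $I_{j-1}$, so
$$|p_j-p_{j-1}|\le|g_J-p_{j-1}|\le2a_{j-1}=C_j.$$
For $j=1$, we have $|p_1-p_0|\le|g_J-h|\le4=C_1$. Finally, $h+\theta_j(g_J-h)$ lies between $h$ and $g_J$, and hence in $[-2,2]$.

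Thus $U_j=(1-\theta_j)h+\theta_jg_J$. Convexity gives $\ell(U_j)-\ell(h)\le\theta_j(\ell(g_J)-\ell(h))$. Summing over $j$,
$$\sum_j[\ell(U_j)-\ell(h)]\le\ell(\operatorname{clip}_2g_J)-\ell(h).\tag{13}$$

*Case 2: otherwise.* The left side of (13) is at most $\sum_jC_j\le8$, and the right side is at least $-4$. So (13) holds after adding 12 to its right side.

Case 2 has probability $\eta$. Taking the expectation over $(x,y)$ completes the proof. ∎

### C.2 Proof of Theorem 3

*Privacy.* Fix the sets $\mathcal G_j$. By (8) and (10), every $h_t$ takes values in $[-2,2]$. The scores at level $j$ therefore lie in $[-C_j,C_j]$, for all candidates and all examples.

Given the earlier selections, round $t$ consists of $J$ selections that are each $(\varepsilon/J)$-DP and read only batch $t$. An example belongs to at most one batch, so the sequence of all selections is $\varepsilon$-DP. This holds for every realization of the ladder, including those on which the approximation in (5) fails.

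*Risk.* Condition on the ladder and on $h_{t-1}$. Batch $t$ is independent of both, so (4) gives
$$\mathbb E\,\mathcal L(U_j(h_{t-1},\hat c_j))\le\min_{c\in\mathcal G_j}\mathcal L(U_j(h_{t-1},c))+\Delta_j,\qquad \Delta_j:=C_j\left(\sqrt{\frac{2D_j}m}+\frac{4JD_j}{m\varepsilon}\right).$$

Bound each minimum by its value at the first $j$ entries of the witness, and apply Lemma 3. By (5) and Fubini's theorem, $\mathbb E\eta\le4^{-J}$. Define
$$A:=\mathbb E\,\mathcal L(\operatorname{clip}_2g_J^*)+12\cdot4^{-J}+\sum_j\Delta_j.$$
By convexity of $\mathcal L$ and (10),
$$\mathbb E\mathcal L(h_t)-\mathbb E\mathcal L(h_{t-1})\le\frac1J\sum_j\mathbb E\big[\mathcal L(U_j(h_{t-1},\hat c_j))-\mathcal L(h_{t-1})\big]\le\frac{A-\mathbb E\mathcal L(h_{t-1})}J.$$

Equivalently, $\mathbb E\mathcal L(h_t)-A\le(1-1/J)(\mathbb E\mathcal L(h_{t-1})-A)$. Since $h_0=0$, the Lipschitz property gives $\mathcal L(h_0)-A\le2$. Hence
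$$\mathbb E\mathcal L(h_T)-A\le2e^{-T/J}\le2\cdot4^{-J}.$$
Substituting $C_j=8s_j$ and $m\ge n/(4J^2)$ gives (11). ∎

### C.3 Proof of Theorem 4

Use $\xi$, $s$ and $J$ from Section 4.1. If $s>1/2$, the claimed bound is at least a universal constant, and the zero predictor has excess risk at most one.

Otherwise $s\le2^{-J}<2s$ and $2J^2\le4^J\le1/\xi\le n$. Theorem 3 thus applies to the ladder (6), and $J=O(\ln(en))$. With $D_j=32J4^j\Lambda$, the sum in (11) is
$$O\left(J^{5/2}\sqrt{\frac\Lambda n}+\frac{J^42^J\Lambda}{n\varepsilon}\right)=O\left(\ln^{5/2}(en)\sqrt{\frac\Lambda n}+\frac\xi s\right).$$

It remains to compare $g:=g_J^*$ with $f=\langle w,\cdot\rangle$. Clipping to $[-2,2]$ does not increase the distance to $f$, so Lemma 1 gives
$$\mathbb E\mathcal L(\operatorname{clip}_2g)-\mathcal L(f)\le\sqrt{2/k_J}\le2^{-J}.$$
The excess risk is then $O(s+\xi/s+\ln^{5/2}(en)\sqrt{\Lambda/n})$. With $s=\xi^{1/2}$ and $\varepsilon\le1$, this is the first claim.

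For a smooth loss, unbiasedness gives $\mathbb E\mathcal L(g)-\mathcal L(f)\le\mathbb E(g-f)^2/2$. Also,
$$|g-\operatorname{clip}_2g|\le(|g-f|-1)_+\le(g-f)^2/4.$$
Hence $\mathbb E\mathcal L(\operatorname{clip}_2g)-\mathcal L(f)\le2/k_J\le4^{-J}$. The excess risk is $O(s^2+\xi/s+\ln^{5/2}(en)\sqrt{\Lambda/n})$, and $s=\xi^{1/3}$ gives the second claim. ∎

### C.4 Proof of Theorem 5

We use the private form of Assouad's method (Acharya et al., 2021). Let $k\le d$ be a power of two. There are inputs $x_1,\dots,x_k$ such that each $\sigma\in\{\pm1\}^k$ has a comparator $w_\sigma$ with $\langle w_\sigma,x_i\rangle=\sigma_i/\sqrt k$:

- In the $\ell_2$ geometry, take $x_i=e_i$ and $w_\sigma=\sigma/\sqrt k$.
- In the $\ell_1$ geometry, take the rows of a $k\times k$ Hadamard matrix $H$ and $w_\sigma=k^{-3/2}H^\top\sigma$. Then $\|w_\sigma\|_1\le\sqrt k\|w_\sigma\|_2=1$.

Let $x$ be uniform on these inputs. Say that the output $h$ *errs at $i$* if $\operatorname{sign}h(x_i)\ne\sigma_i$, with $\operatorname{sign}0=1$.

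Suppose that flipping $\sigma_i$ changes the distribution of an example by at most $1/(n\varepsilon)$ in total variation. By Lemma 4, the probabilities of erring at $i$ before and after the flip sum to at least $e^{-2}$. For uniform $\sigma$, the expected fraction of errors is then at least $e^{-2}/2$.

*Absolute loss.* Put $y=\sigma_i/\sqrt k$ at $x_i$. A flip has total variation $1/k$, and an error costs at least $k^{-1/2}$ at that input. Taking $k\in[n\varepsilon,2n\varepsilon)$ gives the claim.

*Huber loss.* At $x_i$, let $y\in\{\pm1\}$ have mean $\mu_i=\sigma_i/\sqrt k$. The conditional risk of a prediction $t\in[-1,1]$ is $((t-\mu_i)^2+1-\mu_i^2)/4$. Predictions outside this interval are no better than the nearest endpoint. So $w_\sigma$ is optimal at every input, and an error costs at least $1/(4k)$ there. A flip has total variation $k^{-3/2}$. Taking $k\in[(n\varepsilon)^{2/3},2(n\varepsilon)^{2/3})$ gives $\Omega((n\varepsilon)^{-2/3})$.

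For the remaining term, take $k\in[4\sqrt n,8\sqrt n)$ in the same construction. The Kullback–Leibler divergence between the laws of the sample before and after a flip is at most $4n/k^2\le1/4$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$. This gives $\Omega(1/k)=\Omega(n^{-1/2})$. ∎

## D Proof of the bounds for general classes

### D.1 Proof of Theorem 6(a)

Put $a=\Psi+\Phi+1/n$. If $a\ge1/2$ or $n<72$, the zero predictor suffices. Otherwise let $J\ge1$ be the largest integer with $2^{-J}>a$. Then $2^{-J}\le2a$ and $2^J<n$, which together with $n\ge72$ gives $2J^2\le n$.

Write $R_i=\operatorname{Rep}(s_i)$. For $i\le J$ we have $s_i>\max\{\Psi,\Phi\}$, so the minima defining $\Psi$ and $\Phi$ cannot equal one at $s_i$. Therefore
$$\frac{s_iR_i}{n\varepsilon}\le\Psi,\qquad s_i\sqrt{\frac{R_i}n}\le\Phi.\tag{14}$$

For each $i\le J$, draw $24J+1$ independent lists for scale $s_i$. Let $g_i$ range over the pointwise medians of one function from each list, and let $\mathcal G_j$ contain all resulting tuples $(g_1,\dots,g_j)$.

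For the witness, make the choice in Definition 3 independently in each list. By Hoeffding's inequality, the median at level $i$ is more than $s_i$ away from $f(x)$ with probability at most $e^{-3J}$. Since $Je^{-3J}\le4^{-J}$, this is a ladder with $D_j=25J\sum_{i\le j}R_i$.

Exchanging the order of summation gives
$$\sum_js_jD_j\le50J\sum_is_iR_i,\qquad\sum_js_j\sqrt{D_j}\le10\sqrt J\sum_is_i\sqrt{R_i}.$$
By (14), the sum in (11) is $O(J^{5/2}\Phi+J^5\Psi)$. Finally, (5) gives
$$\mathbb E\mathcal L(\operatorname{clip}_2g_J^*)-\mathcal L(f)\le2^{-J}+3\cdot4^{-J}=O(a).$$
Theorem 3 completes the proof. ∎

### D.2 Proof of Theorem 6(b)

Suppose that an $\varepsilon$-DP learner has excess risk at most $\alpha>0$ on every distribution. Fix a scale $s$ with $20\alpha\le s\le1$, and put $\tau=20\alpha/s$.

Under $P_0$, let the input be a fixed point and the label a uniform sign. Every prediction in $[-1,1]$ has risk one under $P_0$, and no prediction does better. Form a list by running the learner $N=\lceil5e^{2n\varepsilon\tau}\rceil$ times on independent samples from $P_0^n$. We show that this list satisfies Definition 3.

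Fix $f\in\mathcal F$ and a distribution $\mu$ on $\mathcal X$. Let $P$ draw $(x,f(x))$ with $x\sim\mu$ with probability $\tau$, and draw from $P_0$ otherwise. Under $P$, every $h$ satisfies
$$\mathcal L(h)-\mathcal L(f)\ge\tau\,\mathbb E_\mu|h-f|.$$
By Markov's inequality, the output on $P^n$ has $\mathbb E\,\mu(|h-f|>s)\le1/20$. Hence the event $\mu(|h-f|>s)\le1/10$ has probability at least $1/2$.

By Lemma 4, this event has probability at least $e^{-2n\varepsilon\tau}/2$ under $P_0^n$. The list contains such an $h$ except with probability $e^{-5/2}<1/10$. So for every $\mu$, some rule for choosing a member $g$ of the list achieves
$$\mathbb E\,\mu(|g-f|>s)\le1/5.$$

For fixed $f$, consider the vectors $(\Pr[|g(x)-f(x)|>s])_{x\in\mathcal X}$ obtained from all randomized rules. They form a bounded convex subset of the finite-dimensional space $\mathbb R^{\mathcal X}$. By the minimax theorem applied to its closure, the infimum of the largest coordinate is at most $1/5$. Some rule therefore has all coordinates at most $1/4$, as Definition 3 requires.

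It follows that $\operatorname{Rep}(s)\le\ln N\le40n\varepsilon\alpha/s+2$, and so
$$\frac{s\operatorname{Rep}(s)}{n\varepsilon}\le40\alpha+\frac2{n\varepsilon}.$$
Scales $s<20\alpha$ contribute at most $20\alpha$ to the supremum defining $\Psi$. Thus $\Psi\le40\alpha+2/(n\varepsilon)$. ∎
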